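\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\op}{\operatorname}
\newcommand{\ep}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal pairs along Lorentzian displacement interpolations for non-smooth metrics: the sharp modulus and the Osgood threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Metsch showed that, on a smooth globally hyperbolic spacetime, a chronological optimal coupling that admits an optimal dual pair also admits, between any two intermediate times, an optimal pair that is $C^{1,1}_{loc}$ on open sets of full measure. For the same cost, we determine how far the regularity of the metric can be lowered. If the metric is of H\"older class $C^\beta$ with $1\le\beta\le2$, the statement holds with $C^{1,\beta/2}_{loc}$, and for $\beta<2$ an example shows that the exponent cannot be raised. For $\beta<1$ we construct an example with smooth marginals in which, at prescribed intermediate times, no optimal pair is even continuous on open sets of full measure. For a general modulus of continuity $\omega$ of the metric, subject to mild growth conditions, the two regimes are separated by Osgood's condition: if $\int_0^1 dr/\omega(r)=\infty$, the optimal regularity is $C^{1,\sqrt\omega}_{loc}$, and otherwise continuity can fail.
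\end{abstract}

\section{Introduction}

Let $M$ be a smooth manifold of dimension $n+1\ge2$ with a time-oriented Lorentzian metric $g$ that is continuous but not necessarily smooth. We write $\C_x$ for the closed cone of future-directed causal vectors at $x$, and $|v|_g:=\sqrt{|g(v,v)|}$. We assume throughout that we are given a complete smooth Riemannian metric $h$ and a smooth function $\tau$ with
\begin{align}
d_x\tau(v)\ge\max\{|v|_h,2|v|_g\}\quad\text{for all }x\in M,\ v\in\C_x. \label{splitting}
\end{align}
Such data exist on every globally hyperbolic spacetime \cite{BS}. The Lagrangian $L(x,v):=(d_x\tau(v)-|v|_g)^2$, set equal to $\infty$ for $v\notin\C_x$, has the minimal time-$t$-action
\begin{align}
c_t(x,y)=\frac{\rho(x,y)^2}{t},\qquad \rho(x,y):=\tau(y)-\tau(x)-d(x,y), \label{cost}
\end{align}
on $J^+$, and $c_t=\infty$ elsewhere. Here $J^+$ is the set of pairs joined by an absolutely continuous causal curve, and $d$ is the time separation. By $I^+$ we denote the set of pairs joined by a timelike $C^1$ curve. We abbreviate $c:=c_1$.

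Let $\mu_0,\mu_1$ be Borel probability measures on $M$ with finite optimal transport cost for $c$. A \emph{dynamical optimal coupling} is a probability measure $\Pi$, concentrated on action minimizing curves $\gamma:[0,1]\to M$, such that $\pi:=(e_0,e_1)_\#\Pi$ is an optimal coupling of $\mu_0$ and $\mu_1$, where $e_t(\gamma):=\gamma(t)$. We set $\mu_t:=(e_t)_\#\Pi$ and $\pi_{s,t}:=(e_s,e_t)_\#\Pi$.

\begin{definition}\rm
A pair $\varphi,\psi:M\to[-\infty,\infty]$ is a \emph{$c$-subsolution} if $\psi(y)\le\varphi(x)+c(x,y)$ on $J^+$. It is \emph{$(c,\pi)$-calibrated} if, in addition, both sides are finite and equal $\pi$-a.e. A calibrated pair in $L^1(\mu_0)\times L^1(\mu_1)$ is called \emph{optimal}. The same terms are used for $c_{t-s}$ and $\pi_{s,t}$.
\end{definition}

By Kantorovich duality, the optimal pairs are exactly the maximizers of the dual problem. Our starting point is the following theorem of Metsch \cite[Theorems 1.1 and 1.3]{M1}. Suppose that $g$ is smooth, that $\pi(I^+)=1$ and that there is a $(c,\pi)$-calibrated pair. Then, for $0<s<t<1$, there is a $(c_{t-s},\pi_{s,t})$-calibrated pair $(\Phi_s,\Psi_t)$ whose members are $C^{1,1}_{loc}$ on open sets of full $\mu_s$- and $\mu_t$-measure, respectively. If the given pair is optimal, so is the new one.

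Neither the hypotheses on the transport nor the conclusion involve derivatives of $g$. We ask what remains of the conclusion when $g$ is not smooth.

\begin{definition}\rm
A \emph{modulus} is an increasing homeomorphism $\omega$ of $[0,\infty)$ such that $\omega(r)/r$ is non-increasing and $\omega(r)/r^\kappa$ is non-decreasing for some $\kappa>0$. It is \emph{Osgood} if $\int_0^1dr/\omega(r)=\infty$. We write $f\in C^{k,\omega}_{loc}$ if $f\in C^k$ and, in charts, the derivatives of order $k$ locally have a multiple of $\omega$ as a modulus of continuity.
\end{definition}

We consider two classes of metrics, and attach a second modulus $\sigma$ to each of them:
\begin{enumerate}[(a)]
\item $g\in C^{0,\omega}_{loc}$ for a modulus $\omega$. We put $\sigma:=\sqrt\omega$.
\item $g\in C^{1,\alpha}_{loc}$ with $0<\alpha\le1$. We put $\omega(r):=r$ and $\sigma(r):=r^{(1+\alpha)/2}$.
\end{enumerate}
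A causal curve $\gamma$ is \emph{uniformly timelike} if $\op{ess\,inf}|\dot\gamma|_g>0$. Our first theorem provides the regularity against which the examples are measured.

\begin{theorem}\label{positive}
Let $g$ be of class {\rm(a)} or {\rm(b)}, let $\Pi$ be a dynamical optimal coupling, and let $(\varphi,\psi)$ be $(c,\pi)$-calibrated. Assume one of the following:
\begin{enumerate}[\rm(i)]
\item $\omega$ is Osgood and $\pi(I^+)=1$;
\item $\Pi$ is concentrated on uniformly timelike curves.
\end{enumerate}
Then, for $0<s<t<1$, there is a $(c_{t-s},\pi_{s,t})$-calibrated pair $(\Phi_s,\Psi_t)$ such that $\Phi_s$ and $\Psi_t$ are $C^{1,\sigma}_{loc}$ on open sets of full $\mu_s$- and $\mu_t$-measure, respectively. If $(\varphi,\psi)$ is optimal, so is $(\Phi_s,\Psi_t)$.
\end{theorem}

The next two theorems show that neither the modulus $\sigma$ nor Osgood's condition can be improved. In both, $M=\R^{n+1}$ with $n\ge1$ arbitrary, and $h$ is the Euclidean metric.

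\begin{theorem}\label{sharp}
Fix one of the classes {\rm(a)}, or one of the classes {\rm(b)} with $\alpha<1$. There are a metric $g$ of this class, a function $\tau$ satisfying \eqref{splitting} and a dynamical optimal coupling $\Pi$ with the following properties.
\begin{enumerate}[\rm(i)]
\item $\mu_0$ has a smooth compactly supported density, $\Pi$ is concentrated on timelike $C^1$ curves, and there is an optimal pair for $(\mu_0,\mu_1)$.
\item Let $0<s<t<1$, and let $(\Phi,\Psi)$ be any $(c_{t-s},\pi_{s,t})$-calibrated pair such that $\Phi$ is $C^1$ on an open set $U$ of full $\mu_s$-measure. Then there is $x\in U$ with
\[
\lim_{r\downarrow0}\frac{|d\Phi(x+r\partial_1)-d\Phi(x)|}{\sigma(r)}=2 .
\]
\end{enumerate}
In particular, $\Phi\notin C^{1,\sigma'}_{loc}(U)$ whenever $\liminf_{r\downarrow0}\sigma'(r)/\sigma(r)=0$.
\end{theorem}

\begin{theorem}\label{failure}
Let $\omega$ be a modulus that is not Osgood, and let $0<\ep<1/2$. There are a metric $g\in C^{0,\omega}_{loc}$ that is smooth outside a null hyperplane $N=\{u=0\}$, a function $\tau$ satisfying \eqref{splitting} and a dynamical optimal coupling $\Pi$ with the following properties.
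\begin{enumerate}[\rm(i)]
\item $\mu_0$ and $\mu_1$ have smooth compactly supported densities, $\pi(I^+)=1$, and there is a bounded optimal pair for $(\mu_0,\mu_1)$.
\item If $\ep\le s<t\le1-\ep$, then $\mu_s(N)=1-\ep$, and every $(c_{t-s},\pi_{s,t})$-calibrated pair $(\Phi,\Psi)$ satisfies
\[
\liminf_{r\downarrow0}\Phi(x-r\partial_u)\ge\Phi(x)+(t-s)\quad\text{for $\mu_s$-a.e.\ }x\in N .
\]
\end{enumerate}
In particular, $\Phi$ is not continuous on any open set of $\mu_s$-measure larger than $\ep$.
\end{theorem}

Let $C^\beta$ stand for $C^{0,\beta}_{loc}$ if $\beta\le1$ and for $C^{1,\beta-1}_{loc}$ if $1<\beta\le2$. Under the hypotheses of \cite{M1} on the transport, the results can be summarized as follows.
\begin{center}
\begin{tabular}{l|l}
regularity of $g$ & regularity guaranteed for $(\Phi_s,\Psi_t)$\\ \hline
$C^{1,1}$ & $C^{1,1}_{loc}$, as for smooth metrics\\
$C^\beta$, $1\le\beta<2$ & $C^{1,\beta/2}_{loc}$, sharp\\
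modulus $r\log^a(1/r)$, $0<a\le1$ & gradient has modulus $\sqrt{r\log^a(1/r)}$, sharp\\
modulus $r\log^a(1/r)$, $a>1$ & not even continuity\\
$C^\beta$, $0<\beta<1$ & not even continuity
\end{tabular}
\end{center}
In both examples $\mu_s$ charges a hypersurface. We do not address whether more regularity holds under additional assumptions, such as absolute continuity of $\mu_s$ or curvature bounds.

Let us place these results in context. A counterpart of \cite{M1} for the cost $-d^p$, again for smooth metrics, is proved in \cite{M3}. Non-Lipschitz and discontinuous potentials on smooth spacetimes were constructed in \cite[Section 3.2]{KS} and \cite[Example 3.2]{M2}, but there the singularities carry no mass. For Lipschitz metrics, maximizing curves have a causal character \cite{GL,LLS}, and Braun and S\'alamo Candal \cite{BSC} proved that the time separation from a point is locally Lipschitz on its chronological future, in the course of establishing curvature comparison by optimal transport. The metric in Theorem \ref{failure} is a variant of the bubbling metric of Chru\'sciel and Grant \cite{CG}. That maximizers of such metrics can change their causal character was observed by Kunzinger and S\"amann \cite[Section 5.1]{KuS}. Theorem \ref{sharp} uses merging geodesics, a phenomenon that goes back to Hartman and Wintner \cite{HW}.

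The proofs in \cite{M1,M3} follow Bernard's regularization \cite{Bernard} and rely on the Hamiltonian flow, which is not available here. We proceed differently. If $g\in C^\beta$, displacing a point of a uniformly timelike minimizer by $r$ during a time $T$ costs, beyond a linear term, about $r^2/T+Tr^\beta$. The best choice of $T$ gives $r^{1+\beta/2}$. This kind of balancing is familiar from the study of H\"older metrics in \cite{LY,LLS}. It yields a first order expansion of the Lax-Oleinik evolutions at the transported points. We then insert a regular function by Whitney's extension theorem, in the spirit of Ilmanen's lemma \cite{FZ}.

The main difficulty is to keep the minimizers away from the light cone in a locally uniform way. For this we prove a Harnack-type inequality for $|\dot\gamma|_g^2$, using variations in a fixed timelike direction as in \cite{CG,GL}. The inequality propagates along the whole curve under Osgood's condition. Without that condition, an open set of chronological minimizers can be squeezed into a null hypersurface. There they can overtake slower minimizers running just below the hypersurface, and this forces the jump in Theorem \ref{failure}.

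\medskip
Section 2 contains the estimates for minimizers. In Section 3 we apply them to the Lax-Oleinik semigroup, and in Section 4 we deduce Theorem \ref{positive}. The examples are constructed in Section 5, which uses only the opening paragraph of Section 2. The insertion lemma is proved in the appendix.

\section{The Lagrangian}

For $v\in\C_x$ put $F(x,v):=d_x\tau(v)-|v|_g$, so that $L=F^2$ and $\frac12|v|_h\le F(x,v)\le d_x\tau(v)$. The integral of $F$ along a causal curve $\gamma$ from $x$ to $y$ is $\tau(y)-\tau(x)-\ell_g(\gamma)$, where $\ell_g$ is the Lorentzian length. Its infimum is $\rho(x,y)$, so $\rho$ is non-negative and satisfies the triangle inequality along causal chains. Every causal curve can be reparametrized so that $F$ is constant. Hence the Cauchy--Schwarz inequality gives \eqref{cost}. It also shows that a causal curve $\gamma$ is a \emph{minimizer} of the action if and only if it maximizes $\ell_g$ and $F(\gamma,\dot\gamma)$ is a.e.\ equal to a constant $\lambda_\gamma$. We call $\lambda_\gamma$ the \emph{speed}. For a minimizer,
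\[
\rho(\gamma(s),\gamma(t))=(t-s)\lambda_\gamma\quad(s\le t),\qquad|\dot\gamma|_h\le2\lambda_\gamma .
\]
The cost is lower semicontinuous, by the limit curve theorem and the upper semicontinuity of $\ell_g$ for continuous metrics \cite{Sa}.

\begin{notation}\rm
Until the end of Section 4, $g$ is of class (a) or (b). In both cases $g\in C^{0,\omega}_{loc}$. A chart is \emph{adapted} if $e:=\partial_0$ is future-directed timelike on its domain. In a chart, norms and balls are Euclidean. Over a compact subset of an adapted chart, the quantities $|v|$, $|v|_h$, $-g(v,e)$ and $F(x,v)$ are comparable for $v\in\C_x$. The letter $C$ denotes a constant that may change from line to line.
\end{notation}

\begin{proposition}\label{harnack}
Let $K\subseteq M$ be compact and $\Lambda\ge1$. There is $\delta\in(0,1)$ with the following property. Let $\gamma:I\to K$ be a minimizer with $\Lambda^{-1}\le\lambda_\gamma\le\Lambda$, and let $m>0$ satisfy
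\[
|I|\le\delta,\qquad\omega(m|I|)\le\delta m .
\]
If $|\dot\gamma|_g^2\ge m$ on a set of positive measure, then $|\dot\gamma|_g^2\ge\delta m$ a.e.\ on $I$.
\end{proposition}

\begin{proof}
All constants below depend only on $K$ and $\Lambda$. For small $\delta$, the curve lies in one of finitely many fixed compact subsets of adapted charts. Reparametrize it on an interval $\tilde I$ such that $-2g(\dot\gamma,e)=1$, and let $q:=|\dot\gamma|_g^2$ in the new parameter. The change of parameter is uniformly bi-Lipschitz. Thus $|\tilde I|\le C_1|I|$, the function $q$ agrees with the original $|\dot\gamma|_g^2$ up to a factor in $[C_1^{-1},C_1]$, and $|\dot\gamma|$ and $q$ are bounded.

For an interval $J\subseteq\tilde I$, write $\langle\,\cdot\,\rangle_J$ for the mean value over $J$.

\medskip\noindent\textbf{First step: we have}
\begin{align}
\langle q\rangle_J-\langle\sqrt q\rangle_J^2\le C_2\,\omega\big(|J|\langle q\rangle_J\big). \label{variance}
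\end{align}
Let $J=[t_0,t_1]$, $\bar q:=\langle q\rangle_J$ and $\xi(t):=\int_{t_0}^t(\bar q-q)$. Then $\xi$ vanishes at both endpoints, $|\xi|\le|J|\bar q$, and $\dot\xi$ is bounded. For small $\delta$ the curve $\zeta:=\gamma+\xi e$ stays in a fixed compact subset of the chart. We have
\[
-g_\gamma(\dot\zeta,\dot\zeta)=q+\dot\xi+\dot\xi^2|e|_g^2\ge\bar q,\qquad
-g_\gamma(\dot\zeta,e)=\tfrac12+\dot\xi|e|_g^2\ge\tfrac12-q|e|_g^2\ge\tfrac14 ,
\]
where the last step is the reverse Cauchy--Schwarz inequality. Moving the base point from $\gamma$ to $\zeta$ changes these quantities by at most $C_2\omega(|J|\bar q)$. So, for small $\delta$,
\[
-g_\zeta(\dot\zeta,\dot\zeta)\ge\bar q-C_2\omega(|J|\bar q),\qquad g_\zeta(\dot\zeta,e)<0 .
\]
If $\bar q\le C_2\omega(|J|\bar q)$, then \eqref{variance} is trivial. Otherwise $\zeta$ is future-directed causal, and the maximality of $\gamma|_J$ gives $(\bar q-C_2\omega(|J|\bar q))^{1/2}\le\langle\sqrt q\rangle_J$. This is \eqref{variance}.

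\medskip\noindent\textbf{Second step: the oscillation of $q$.}
Let $\bar m:=\op{ess\,sup}_{\tilde I}q\ge m/C_1$. The left-hand side of \eqref{variance} is the variance of $\sqrt q$ on $J$. Hence
\[
\big\langle|q-\langle q\rangle_J|\big\rangle_J\le2\big\langle|q-\langle\sqrt q\rangle_J^2|\big\rangle_J
\le4\sqrt{\bar m}\,\big\langle|\sqrt q-\langle\sqrt q\rangle_J|\big\rangle_J
\le4\sqrt{C_2\bar m\,\omega(|J|\bar m)} .
\]
If $\tilde I=J_0\supseteq J_1\supseteq\cdots$ is obtained by successive bisection, it follows that
\[
|\langle q\rangle_{J_{k+1}}-\langle q\rangle_{J_k}|\le8\cdot2^{-\kappa k/2}\sqrt{C_2\bar m\,\omega(|\tilde I|\bar m)} .
\]
By summation and Lebesgue's differentiation theorem, the essential oscillation of $q$ on $\tilde I$ is at most $C\bar m\,(\omega(|\tilde I|\bar m)/\bar m)^{1/2}$. Since $\omega(r)/r$ is non-increasing,
\[
\frac{\omega(|\tilde I|\bar m)}{\bar m}\le\frac{\omega(|\tilde I|m/C_1)}{m/C_1}\le C_1\frac{\omega(|I|m)}m\le C_1\delta .
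\]
For small $\delta$ we conclude that $q\ge\bar m/2$ a.e. In the original parameter, this gives $|\dot\gamma|_g^2\ge m/(2C_1^2)\ge\delta m$.
\end{proof}

For Lipschitz metrics, the following consequence is contained in \cite{LLS}; see also \cite{GL}.

\begin{corollary}\label{osgood}
If $\omega$ is Osgood, every minimizer $\gamma:[0,1]\to M$ of positive length is uniformly timelike.
\end{corollary}

\begin{proof}
Take $\delta$ from Proposition \ref{harnack} for the image and the speed of $\gamma$. There are $m>0$ and $t_0$ such that $|\dot\gamma|_g^2\ge m$ on a subset of positive measure of each neighbourhood of $t_0$. Put
\[
m_j:=\delta^jm,\qquad r_j:=\omega^{-1}(\delta m_j),\qquad\vartheta_j:=\min\{\delta,r_j/m_j\}.
\]
The proposition applies, with $m_j$ in place of $m$, to every interval of length at most $\vartheta_j$. We use it first on an interval centred at $t_0$, and then on intervals centred at the endpoints of the interval already reached. By induction,
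\[
|\dot\gamma(t)|_g^2\ge m_k\quad\text{for a.e.\ }t\in[0,1]\text{ with }|t-t_0|\le\tfrac12(\vartheta_0+\dots+\vartheta_{k-1}).
\]
Since $\int_{r_{j+1}}^{r_j}dr/\omega(r)\le r_j/\omega(r_{j+1})=\delta^{-2}r_j/m_j$, Osgood's condition implies $\sum\vartheta_j=\infty$. So the whole of $[0,1]$ is reached after finitely many steps.
\end{proof}

\begin{lemma}\label{barrier}
Let $\K$ be a compact set of future-directed timelike vectors over the domain of a chart, and let $T_0>0$ with $[s-T_0,s+T_0]\subseteq[0,1]$. There are $C,r_0>0$ with the following property. Let $\gamma:[0,1]\to M$ be a minimizer with $(\gamma,\dot\gamma)\in\K$ a.e.\ on $[s-T_0,s+T_0]$, and let $x:=\gamma(s)$. Then for each $0<r\le r_0$ there are covectors $p_r^\pm$ with $|p_r^\pm|\le C$ such that, for $|z|\le r$,
\begin{align*}
c_s(\gamma(0),x+z)&\le s\lambda_\gamma^2+p_r^-z+Cr\sigma(r),\\
c_{1-s}(x+z,\gamma(1))&\le(1-s)\lambda_\gamma^2-p_r^+z+Cr\sigma(r).
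\end{align*}
\end{lemma}

\begin{proof}
Near $\K$, the Lagrangian is a smooth function of $(g_y,d_y\tau,v)$. Hence, for $(y,v)\in\K$ and small $\xi,w$,
\[
L(y+\xi,v+w)\le L(y,v)+P(y,v)\xi+\partial_vL(y,v)w+C\big(\sigma(|\xi|)^2+|w|^2\big),
\]
where $P:=0$ in case (a) and $P:=\partial_yL$ in case (b). For $r\le1$ put $T:=T_0\sigma(1)r/\sigma(r)\le T_0$. On $[s-T,s]$, replace $\gamma(t)$ by $\gamma(t)+\frac{t-s+T}Tz$. The velocity changes by at most $r/T=C\sigma(r)$, which is small if $r_0$ is small. The action increases by at most $p_r^-z+CT\sigma(r)^2$, where
\[
p_r^-:=\int_{s-T}^s\Big(\frac{t-s+T}T\,P(\gamma,\dot\gamma)+\frac1T\,\partial_vL(\gamma,\dot\gamma)\Big)\,dt .
\]
As $T\sigma(r)^2=Cr\sigma(r)$, the first inequality follows. The second is obtained in the same way on $[s,s+T]$.
\end{proof}

\section{Lax-Oleinik semigroup}

Fix a $c$-subsolution $(\varphi,\psi)$. For $0<s<1$, its forward and backward evolutions are
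\[
\varphi_s(x):=\inf_{y\in J^-(x)}\big(\varphi(y)+c_s(y,x)\big),\qquad
\psi_s(x):=\sup_{y\in J^+(x)}\big(\psi(y)-c_{1-s}(x,y)\big).
\]
Let $\A$ be the set of uniformly timelike minimizers $\gamma:[0,1]\to M$ with $\psi(\gamma(1))=\varphi(\gamma(0))+\lambda_\gamma^2\in\R$, and let $A_s:=\{\gamma(s)\mid\gamma\in\A\}$. The following facts are standard (compare \cite[Section 5]{M1}).

\begin{lemma}\label{standard}
Let $0<s<t<1$. Then $\psi_s\le\varphi_s$, and $(\varphi_s,\psi_t)$ is a $c_{t-s}$-subsolution. If $\gamma\in\A$, then
\[
\psi_s(\gamma(s))=\varphi_s(\gamma(s))=\varphi(\gamma(0))+s\lambda_\gamma^2 .
\]
\end{lemma}

\begin{proof}
Concatenation of curves gives $c(x',y')\le c_s(x',x)+c_{t-s}(x,y)+c_{1-t}(y,y')$ and $c(x',y')\le c_s(x',x)+c_{1-s}(x,y')$. This implies the first two claims. For the last one, use $\gamma(0)$ and $\gamma(1)$ as competitors in the two definitions.
\end{proof}

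\begin{lemma}\label{expansion}
Let $\K$, $T_0$, $r_0$, $\gamma$ and $x$ be as in Lemma \ref{barrier}, with $\gamma\in\A$. There is a covector $p$ with $|p|\le C$ such that both $f=\varphi_s$ and $f=\psi_s$ satisfy
\begin{align}
|f(x+z)-f(x)-pz|\le C|z|\sigma(|z|)\quad\text{for }|z|\le r_0 . \label{taylor}
\end{align}
The constant $C$ does not depend on $\gamma$.
\end{lemma}

\begin{proof}
By Lemmas \ref{barrier} and \ref{standard}, for $|z|\le r\le r_0$,
\[
f(x)+p_r^+z-Cr\sigma(r)\le\psi_s(x+z)\le\varphi_s(x+z)\le f(x)+p_r^-z+Cr\sigma(r).
\]
Therefore $|p_r^+-p_r^-|\le C\sigma(r)$, and $|f(x+z)-f(x)-p_r^-z|\le Cr\sigma(r)$ for $|z|\le r$. Comparing the radii $r$ and $r/2$, we find $|p_r^--p_{r/2}^-|\le C\sigma(r)$. Since $\sigma$ is a modulus, $\sum_{k\ge0}\sigma(2^{-k}r)\le C\sigma(r)$. So, along $r=2^{-k}r_0$, the covectors $p_r^-$ converge to some $p$, and $|p-p_r^-|\le C\sigma(r)$. Choosing $k$ with $r/2<|z|\le r$ proves \eqref{taylor}.
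\end{proof}

We now show that the same $\K$ and $T_0$ work for all curves of $\A$ that pass near a given point of $A_s$. Osgood's condition is not needed for this.

\begin{lemma}\label{nearby}
Let $0<s<1$ and $x_0\in A_s$. There are a neighbourhood $U$ of $x_0$, a number $T>0$ and a compact set $\K$ of timelike vectors over a chart around $x_0$ such that every $\eta\in\A$ with $\eta(s)\in U$ satisfies $(\eta,\dot\eta)\in\K$ a.e.\ on $[s-T,s+T]\subseteq[0,1]$.
\end{lemma}

\begin{proof}
Let $x_0=\gamma(s)$ with $\gamma\in\A$, and fix a closed ball $B$ centred at $x_0$ in an adapted chart. Since $\gamma$ is uniformly timelike, Lemmas \ref{barrier} and \ref{expansion} apply to it. In particular,
\begin{align}
|\psi_s(y)-\psi_s(x_0)|\le C_0|y-x_0|\quad\text{for $y$ near }x_0 . \label{pointlip}
\end{align}
Let $\eta\in\A$ and $x:=\eta(s)$.

\medskip\noindent\textbf{First step: the speed of $\eta$.}
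Given $\ep>0$, Lemma \ref{barrier} shows that, if $x$ is close to $x_0$, then $\gamma(0)\le x\le\gamma(1)$ and
\[
\rho(\gamma(0),x)\le s\lambda_\gamma+\ep,\qquad\rho(x,\gamma(1))\le(1-s)\lambda_\gamma+\ep .
\]
We exchange the endpoints of the two curves. By the subsolution property and the triangle inequality,
\begin{align*}
\lambda_\gamma^2+\lambda_\eta^2&=\big[\psi(\eta(1))-\varphi(\gamma(0))\big]+\big[\psi(\gamma(1))-\varphi(\eta(0))\big]\\
&\le\big(s\lambda_\gamma+(1-s)\lambda_\eta+\ep\big)^2+\big((1-s)\lambda_\gamma+s\lambda_\eta+\ep\big)^2 .
\end{align*}
This rearranges to $s(1-s)(\lambda_\gamma-\lambda_\eta)^2\le\ep(\lambda_\gamma+\lambda_\eta)+\ep^2$. Thus $\lambda_\gamma/2\le\lambda_\eta\le2\lambda_\gamma$ for $x$ close to $x_0$. Consequently, there is $T_1>0$ with $[s-T_1,s+T_1]\subseteq[0,1]$ such that all these curves remain in $B$ during this interval. Let $\delta$ be given by Proposition \ref{harnack} for $B$ and this range of speeds.

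\medskip\noindent\textbf{Second step: a lower bound for the length of $\eta$.}
There is $b\in(0,1]$, independent of $\eta$, with $-g(\dot\eta,e)\ge b$ a.e.\ on $[s-T_1,s+T_1]$. For a large constant $N$ and a small radius $r$, chosen in this order, put
\[
a:=N\omega(r),\qquad T:=r/a .
\]
For $r\le1$ we have $T\le1/(N\omega(1))$. So we may assume $2T\le\min\{T_1,\delta\}$, and also $a\le1$. The curve
\[
\zeta(t):=\eta(t)-\big(r-a(t-s)\big)e,\qquad t\in[s,s+T],
\]
joins $x-re$ to $\eta(s+T)$. If $N$ is large and $r$ is small, it satisfies
\[
-g_\zeta(\dot\zeta,\dot\zeta)\ge2ba-C\omega(r)\ge ba,\qquad-g_\zeta(\dot\zeta,e)\ge b-C\omega(r)>0 .
\]
Hence it is future-directed causal, of length at least $T\sqrt{ba}=r\sqrt{b/a}$. Let $\ell$ be the length of $\eta|_{[s,s+T]}$, so that $\tau(\eta(s+T))-\tau(x)=T\lambda_\eta+\ell$. Following first $\zeta$ and then $\eta$, we obtain
\[
\rho(x-re,\eta(1))\le(1-s)\lambda_\eta-\Delta,\qquad\Delta:=r\sqrt{b/a}-\ell-Cr .
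\]
If $\Delta>0$, this and Lemma \ref{standard} give
\[
\psi_s(x-re)-\psi_s(x)\ge(1-s)\lambda_\eta^2-\frac{\rho(x-re,\eta(1))^2}{1-s}\ge\lambda_\eta\Delta .
\]
If $|x-x_0|\le r$, the left-hand side is at most $3C_0r$ by \eqref{pointlip}. So in every case $\Delta\le6C_0r/\lambda_\gamma$, that is, $\ell\ge r\sqrt{b/a}-Cr$. Since $a\to0$ as $r\to0$, we can fix $r$, independently of $\eta$, such that
\[
\ell\ge\tfrac12r\sqrt{b/a}=\tfrac12T\sqrt{ba}.
\]

\medskip\noindent\textbf{Third step: conclusion.}
By the second step, $|\dot\eta|_g^2\ge m:=ba/4$ on a subset of positive measure of $I:=[s-T,s+T]$. Moreover,
\[
\omega(m|I|)=\omega(br/2)\le\omega(r)=\frac{4m}{bN}\le\delta m ,
\]
provided that we chose $N\ge4/(b\delta)$. Proposition \ref{harnack} yields $|\dot\eta|_g^2\ge\delta m$ a.e.\ on $I$. We can therefore take for $\K$ the set of future-directed causal vectors over $B$ with $|v|_h\le4\lambda_\gamma$ and $|v|_g^2\ge\delta m$.
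\end{proof}

\section{Application to optimal transport}

\begin{proof}[Proof of Theorem \ref{positive}]
Define $\A$ from the given calibrated pair. Under assumption (i), $\Pi$-a.e.\ curve has positive length, so (ii) holds by Corollary \ref{osgood}. In both cases, $\Pi$-a.e.\ curve belongs to $\A$.

Let $x_0\in A_s$. By Lemmas \ref{nearby} and \ref{expansion}, the function $\varphi_s$ satisfies \eqref{taylor}, with uniform constants, at all points of $A_s$ near $x_0$. Lemma \ref{insertion} in the appendix provides a neighbourhood of $x_0$ and a $C^{1,\sigma}_{loc}$ function on it that is at least $\varphi_s$ and agrees with $\varphi_s$ on $A_s$. Let $U_s$ be the union of these neighbourhoods. Gluing with a smooth partition of unity on $U_s$, we get $\Phi_s\in C^{1,\sigma}_{loc}(U_s)$ with
\[
\Phi_s\ge\varphi_s\ \text{ on }U_s,\qquad\Phi_s=\varphi_s\ \text{ on }A_s .
\]
The same argument for $-\psi_t$ gives an open set $U_t\supseteq A_t$ and $\Psi_t\in C^{1,\sigma}_{loc}(U_t)$ with $\Psi_t\le\psi_t$ on $U_t$ and equality on $A_t$. We put $\Phi_s:=\infty$ outside $U_s$ and $\Psi_t:=-\infty$ outside $U_t$. Note that $\mu_s(U_s)=\mu_t(U_t)=1$.

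By Lemma \ref{standard}, $(\Phi_s,\Psi_t)$ is a $c_{t-s}$-subsolution, and for $\gamma\in\A$,
\[
\Phi_s(\gamma(s))=\varphi(\gamma(0))+s\lambda_\gamma^2,\qquad\Psi_t(\gamma(t))=\varphi(\gamma(0))+t\lambda_\gamma^2 .
\]
Since $c_{t-s}(\gamma(s),\gamma(t))=(t-s)\lambda_\gamma^2$, the pair is calibrated. Finally, $\int\lambda_\gamma^2\,d\Pi=\int c\,d\pi<\infty$. So if $\varphi\in L^1(\mu_0)$, the last display shows that $\Phi_s\in L^1(\mu_s)$ and $\Psi_t\in L^1(\mu_t)$.
\end{proof}

\section{Examples}

In both constructions we exhibit a measure $\Pi$ on causal curves and an integrable $c$-subsolution $(\varphi,\psi)$ such that the action of $\Pi$-a.e.\ curve $\gamma$ equals $\psi(\gamma(1))-\varphi(\gamma(0))$. It follows at once that these curves are minimizers, that $\Pi$ is a dynamical optimal coupling, and that $(\varphi,\psi)$ is optimal. Tangent vectors are denoted by $w$ in this section.

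\subsection{Proof of Theorem \ref{sharp}}

Use coordinates $(x^0,x^1,z)\in\R\times\R\times\R^{n-1}$ and put
\[
V:=\frac{\sigma(|x^1|)^2}{1+\sigma(|x^1|)^2},\qquad g:=-\frac{(dx^0)^2}{1+V}+(dx^1)^2+|dz|^2,\qquad\tau:=2x^0 .
\]
The metric belongs to the prescribed class. Causal vectors satisfy $|w|\le\sqrt2\,w^0$ and $|w|_g\le w^0$, so \eqref{splitting} holds. Define
\[
S(x^1):=\int_0^{|x^1|}\sqrt{V(r)}\,dr,\qquad f:=x^0+S(x^1),\qquad X:=(1+V)\partial_0-S'\partial_1 .
\]
Then $f$ is $C^1$, $df=-g(X,\cdot)$ and $g(X,X)=-1$. By the reverse Cauchy--Schwarz inequality, $|w|_g\le df(w)$ for causal $w$, with equality for $w=X$. With $\Theta:=\tau-f$ and $Y:=X/(1+2V)$, this means
\begin{align}
F\ge d\Theta\ \text{ on the causal cone},\qquad F(Y)=d\Theta(Y)=1 . \label{calib1}
\end{align}
It follows that $c\ge2\rho-1\ge2\Theta(y)-2\Theta(x)-1$ at every $(x,y)\in J^+$. Thus $(\varphi,\psi):=(2\Theta,2\Theta-1)$ is a subsolution. Each integral curve $\gamma:[0,1]\to M$ of $Y$ has action $1=\psi(\gamma(1))-\varphi(\gamma(0))$.

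Our assumptions imply $\int_0^1dr/\sigma(r)<\infty$. Hence
\[
\T(x):=\int_0^{|x^1|}\frac{1+2V(r)}{\sqrt{V(r)}}\,dr
\]
is finite. The field $Y$ has a continuous forward flow, along which $z$ is constant, $0<\dot x^0\le1$ and $\T(\gamma(t))=\max\{\T(\gamma(0))-t,0\}$. In words, the orbits reach the hyperplane $\{x^1=0\}$ in finite time and then stay in it.

Let $\mu_0$ have a smooth compactly supported density that is positive on $\{|x^0|\le3,\ \T\le2,\ |z|\le1\}$. Let $\Pi$ be its image under the map that sends a point to its orbit. Then (i) holds. For $0<s<1$, following the orbits backwards shows that
\begin{align}
\{|x^0|\le2,\ \T\le1,\ |z|\le1\}\subseteq\op{supp}\mu_s . \label{support}
\end{align}
Moreover, $Z:=\{|x^0|\le2,\ x^1=0,\ |z|\le1\}$ has positive $\mu_s$-measure, because it contains the time-$s$ image of $\{|x^0|<1,\ \T<s,\ |z|<1\}$.

Let $(\Phi,\Psi)$ and $U$ be as in (ii). For $\Pi$-a.e.\ $\gamma$, the points $x:=\gamma(s)$ and $y:=\gamma(t)$ satisfy $x\in U$ and $\Psi(y)=\Phi(x)+(t-s)$. Therefore
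\begin{align}
\Phi(x')-\Phi(x)\ge(t-s)-\frac{\rho(x',y)^2}{t-s}\quad\text{for all }x'\in J^-(y). \label{lower}
\end{align}
If $w$ is timelike at $x$, then $\rho(x-rw,y)\le(t-s)+rF(x,w)+o(r)$ as $r\downarrow0$. So \eqref{lower} gives $d_x\Phi(w)\le2F(x,w)$. Taking instead $x'=\gamma(s+r)$, for which $\rho(x',y)=t-s-r$, we get $d_x\Phi(Y)\ge2=2F(x,Y)$. Thus the smooth function $2F(x,\cdot)-d_x\Phi$ on the open cone attains its minimum at $Y$. By \eqref{calib1}, so does $F(x,\cdot)-d_x\Theta$. Differentiating both functions at $Y$ yields
\[
d_x\Phi=2d_x\Theta .
\]
By continuity this holds on all of $U\cap\op{supp}\mu_s$. Since $\mu_s(Z)>0$, there is a point $x\in U\cap Z$. For small $r>0$, \eqref{support} then gives $|d\Phi(x+r\partial_1)-d\Phi(x)|=2\sqrt{V(r)}$, and $\sqrt{V(r)}/\sigma(r)\to1$. \hfill$\square$

\subsection{Proof of Theorem \ref{failure}}

We work on $\R^2$ with coordinates $(u,v)$ and add the remaining dimensions at the end.

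\medskip\noindent\textbf{First step: the spacetime.}
Let $\tilde\omega(r)$ be the average of $\omega(r\xi)$ with respect to a smooth probability density in $\xi$ supported in $(1,2)$. Then $\tilde\omega$ is smooth on $(0,\infty)$, satisfies $\omega\le\tilde\omega\le2\omega$, and has modulus of continuity $2\omega$. Put $\varpi(u):=\tilde\omega(|u|)/(1+\tilde\omega(|u|))$. Since $\omega$ is not Osgood, the functions
\[
\T(u):=\int_0^u\frac{dr}{\varpi(r)},\qquad f(u):=\int_0^u\frac{dr}{2\sqrt{\varpi(r)}}
\]
are finite, and $\T$ is a homeomorphism of $\R$. Choose a smooth $\chi:\R\to[0,1]$ with $\chi(v)=1$ for $v\le2$ and $\chi(v)=0$ for $v\ge3$. Define
\[
g:=-dv\,(du-b\,dv),\qquad b(u,v):=\begin{cases}\varpi(u),&u\ge0,\\ \chi(v)\varpi(u),&u\le0.\end{cases}
\]
This metric is $C^{0,\omega}_{loc}$ and smooth outside the null line $N:=\{u=0\}$. The future cone is $\{w_v\ge0,\ w_u\ge bw_v\}$, so $u$ and $v$ are non-decreasing along causal curves.

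For a constant $K\ge6$ to be fixed below, choose a smooth function $\theta$ with
\[
\theta(v)=K(v-4)\ \text{on }[4,5],\qquad1\le\theta'\le K,\qquad\theta'=1\ \text{outside }[4-\tfrac1K,5+\tfrac1K].
\]
Let $\tau:=u+\theta(v)$. For causal $w$ we have $d\tau(w)\ge w_u+w_v$ and $|w|_g^2\le w_uw_v$, which gives \eqref{splitting}.

\medskip\noindent\textbf{Second step: the fast curves.}
Consider the rectangles
\[
P:=\{-2\le\T(u)\le-1,\ -1\le v\le0\},\qquad Q:=\{20\le\T(u)\le21,\ 18\le v\le19\}.
\]
Along a causal curve in $\{u<0,\ v\le2\}$, the function $\T(u)-v$ is non-decreasing. Hence
\begin{align}
J^+(P)\cap\{u<0\}\subseteq\{v<2\}. \label{trapped}
\end{align}
In particular, $b=\varpi(u)$ on $J^+(P)$. A causal curve starting in $P$ therefore satisfies
\[
|\dot\gamma|_g=\sqrt{\dot v(\dot u-\varpi\dot v)}\le\frac{\dot u}{2\sqrt\varpi}\quad\text{a.e.\ on }\{u\ne0\},
\]
with equality if $\dot u=2\varpi\dot v$. On $\{u=0\}$ we have $\dot u=0$ and $|\dot\gamma|_g=0$ a.e. So the length of the curve is at most the increment of $f(u)$. With $\Theta:=\tau-f(u)$, we obtain
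\begin{align}
\rho(x,y)\ge\Theta(y)-\Theta(x)\quad\text{for }x\in P,\ y\in J^+(x). \label{calib2}
\end{align}

Let $x=(u_0,v_0)\in P$ and $y=(u_1,v_1)\in Q$. These points are joined by the graph
\begin{align}
\T(u)=\min\{0,\T(u_0)+2(v-v_0)\}+\max\{0,\T(u_1)+2(v-v_1)\},\quad v_0\le v\le v_1 . \label{fast}
\end{align}
It satisfies $du/dv=2\varpi(u)$ and lies in $N$ for $1\le v\le7$. It is causal, and the length of each of its subarcs equals the increment of $f(u)$. Hence equality holds in \eqref{calib2}. Parametrized on $[0,1]$ with constant $F$, it is a minimizer along which $\Theta$ increases linearly.

Although this minimizer contains a null segment, we have $(x,y)\in I^+$. Indeed,
\[
0<v_1-v_0\le20<21\le\T(u_1)-\T(u_0)=\int_{u_0}^{u_1}\frac{du}{\varpi(u)} .
\]
So there is a positive continuous function $k$ on $[u_0,u_1]$ with $k\varpi<1$ and integral $v_1-v_0$. As $b\le\varpi$, the curve $dv/du=k$ from $x$ to $y$ is $C^1$ and timelike.

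There is a constant $C_0$, independent of $K$, with $|\Theta|\le C_0$ on $P$ and $|\Theta-K|\le C_0$ on $Q$. We fix $K\ge\max\{6,6C_0/\ep\}$. Choose interior points $x^*\in P$ and $y^*\in Q$, and put $\lambda:=\Theta(y^*)-\Theta(x^*)$. Then $|\lambda-K|\le2C_0$. Near $x^*$, define a map $S$ by
\[
u(S(x))=u(x)+u(y^*)-u(x^*),\qquad\Theta(S(x))=\Theta(x)+\lambda .
\]
Since $\partial_v\Theta>0$ and $\Theta$ is smooth outside $N$, this is a diffeomorphism from a neighbourhood $P'\subseteq P$ of $x^*$ onto an open subset of $Q$. We call the minimizers \eqref{fast} from $x\in P'$ to $S(x)$ the \emph{fast curves}. They depend continuously on $x$ and have speed $\lambda$.

A fast curve satisfies $|\Theta(\gamma(t))-Kt|\le3C_0\le K\ep/2$. On its part with $4\le v\le5$ we have $\Theta=K(v-4)$. Consequently, for $\ep\le t\le1-\ep$,
\begin{align}
\gamma(t)\in N,\qquad4+\frac\ep2\le v(\gamma(t))\le5-\frac\ep2,\qquad\frac d{dt}v(\gamma(t))=a':=\frac\lambda K\ge\frac12 . \label{onN}
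\end{align}

\medskip\noindent\textbf{Third step: the slow curves.}
The region $R:=\{u\le0,\ 4\le v\le5\}$ is flat, and causal curves between its points stay inside it. Hence, for causally related $x,y\in R$,
\begin{align}
\rho(x,y)=F_0(y-x),\qquad F_0(w):=w_u+Kw_v-\sqrt{w_uw_v}. \label{flat}
\end{align}
Put $a:=\ep/4$ and, for $j\ge1$,
\[
\delta_j:=4^{-j},\qquad R_j:=[-4\delta_j,-3\delta_j]\times[4,5-a],\qquad w_j:=(\delta_j,a),\qquad R_j':=R_j+w_j .
\]
The \emph{slow curves} are the timelike segments $t\mapsto x+tw_j$ with $x\in R_j$. They lie in $R\setminus N$ and have speed $\lambda_j:=F_0(w_j)=Ka+O(2^{-j})$. Consider the linear functions $p_j:=2\lambda_j\,dF_0(w_j)$, that is,
\[
p_j(u,v)=2\lambda_j\Big[\Big(1-\tfrac12\sqrt{a/\delta_j}\Big)u+\Big(K-\tfrac12\sqrt{\delta_j/a}\Big)v\Big].
\]
Since $F_0$ is convex and $1$-homogeneous,
\begin{align}
c(x,y)\ge p_j(y)-p_j(x)-\lambda_j^2\quad\text{for }x,y\in R, \label{calib3}
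\end{align}
with equality if $y-x=w_j$. On $R\cap\{u\ge-4\delta_j\}$ we have, uniformly, $p_j-\lambda_j^2=2K^2av-K^2a^2+O(2^{-j})$. So there is $C_1$ with
\begin{align}
p_j-\lambda_j^2\le p_i-\lambda_i^2+C_12^{-i}\quad\text{on }R_j',\quad\text{for }i<j . \label{compare}
\end{align}

\medskip\noindent\textbf{Fourth step: the coupling and an optimal pair.}
Let $\nu$ be a smooth probability density with compact support in $P'$. Let $\nu_j$ be a smooth probability density that is positive in the interior of $R_j$ and zero elsewhere. Choose $\ep_j>0$ with $\sum\ep_j=\ep$ such that $\sum\ep_j\|\nu_j\|_{C^k}<\infty$ for every $k$. Let $\Pi$ be the measure on fast and slow curves whose initial points have the density
\[
\mu_0=(1-\ep)\nu+\sum_j\ep_j\nu_j .
\]
Then $\mu_0$ and $\mu_1$ have smooth compactly supported densities, and $\pi(I^+)=1$. By \eqref{onN}, $\mu_s(N)=1-\ep$ for $\ep\le s\le1-\ep$.

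For a large constant $m$, put $m_j:=m+2C_12^{-j}$ and
\begin{align*}
\varphi&:=2\lambda\Theta\ \text{ on }P,&\psi&:=2\lambda\Theta-\lambda^2\ \text{ on }Q,\\
\varphi&:=p_j+m_j\ \text{ on }R_j,&\psi&:=p_j-\lambda_j^2+m_j\ \text{ on }R_j' .
\end{align*}
These functions are bounded. We check that $\psi(y)\le\varphi(x)+c(x,y)$ for causally related $x,y$ in these sets.
\begin{itemize}
\item For $x\in P$ and $y\in Q$, use $\rho^2\ge2\lambda\rho-\lambda^2$ and \eqref{calib2}.
\item Points $x\in P$ and $y\in R_j'$ are never causally related, by \eqref{trapped}.
\item For $x\in R_j$ and $y\in Q$, we have $\psi(y)\le\varphi(x)$ if $m$ is large enough.
\item For $x\in R_i$ and $y\in R_j'$, causality forces $i\le j$. If $i=j$, use \eqref{calib3}. If $i<j$, combine \eqref{calib3} for the index $i$ with \eqref{compare} and $m_i-m_j\ge C_12^{-i}$.
\end{itemize}
Extend $\varphi$ by a large positive constant and $\psi$ by a large negative constant. As $c\ge0$, we obtain a bounded subsolution. The action of each fast or slow curve equals $\psi(\gamma(1))-\varphi(\gamma(0))$. This proves (i).

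\medskip\noindent\textbf{Fifth step: the jump.}
Let $\ep\le s<t\le1-\ep$ and $\Delta:=t-s$, and let $(\Phi,\Psi)$ be $(c_\Delta,\pi_{s,t})$-calibrated. For almost every fast curve $\gamma$, the points $x:=\gamma(s)$ and $y:=\gamma(t)$ satisfy $\Psi(y)=\Phi(x)+c_\Delta(x,y)\in\R$. Fix such a curve. By \eqref{onN}, $x,y\in N\cap R$ and $v(y)-v(x)=a'\Delta$. Put $\xi:=(a'-a)\Delta/2$. Then
\[
v(x)<v(x)+\xi<v(y),\qquad v(x)+\xi-as\in(4,5-a).
\]
Since $\nu_j$ is positive in the interior of $R_j$, we can choose slow curves $\eta_j$ starting in $R_j$ such that $x_j:=\eta_j(s)$ and $y_j:=\eta_j(t)$ satisfy
\[
\Psi(y_j)=\Phi(x_j)+c_\Delta(x_j,y_j)\in\R,\qquad v(x_j)\to v(x)+\xi .
\]
Fix $r>0$ and let $x^r:=x-r\partial_u$. For large $j$, we have $x_j\le y$ and $x^r\le y_j$. Applying the subsolution inequality to these two pairs gives
\[
\Phi(x^r)-\Phi(x)\ge c_\Delta(x,y)+c_\Delta(x_j,y_j)-c_\Delta(x_j,y)-c_\Delta(x^r,y_j).
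\]
Let first $j\to\infty$ and then $r\to0$. The $u$-increments of all four pairs tend to $0$. Their $v$-increments tend to $a'\Delta$, $a\Delta$, $(a'+a)\Delta/2$ and $(a'+a)\Delta/2$, respectively. By \eqref{flat},
\[
\liminf_{r\downarrow0}\Phi(x^r)-\Phi(x)\ge K^2\Delta\Big(a'^2+a^2-\frac{(a'+a)^2}2\Big)=\frac{K^2(a'-a)^2}2\,\Delta\ge\Delta ,
\]
because $K\ge6$ and $a'-a\ge1/4$. This proves (ii) for $n=1$.

\medskip\noindent\textbf{Last step: higher dimensions.}
Replace $g$ by $g+|dz|^2$ with $z\in\R^{n-1}$, and keep $\tau$. Causal vectors satisfy $|w_z|^2\le w_uw_v$, so \eqref{splitting} still holds. Projecting a causal curve to the $(u,v)$-plane does not decrease its length. Thus the new cost is at least the old one, with equality if the two $z$-coordinates agree.

Let the curves be constant in $z$, and distribute $z$ independently according to a smooth compactly supported density. The pair $(\varphi,\psi)$, extended independently of $z$, remains optimal. By Fubini's theorem, every $(c_{t-s},\pi_{s,t})$-calibrated pair restricts to a calibrated pair of the planar problem for almost every $z$. The fifth step applies to these restrictions. \hfill$\square$

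\section{Appendix}

We use the Whitney--Glaeser extension theorem (\cite{Glaeser}; see also \cite[Chapter VI]{Stein}) in the following form. Let $\sigma$ be a modulus and let $E\subseteq\R^{n+1}$ be compact. Suppose that $f:E\to\R$ and $p:E\to(\R^{n+1})^*$ satisfy, for all $x,y\in E$,
\begin{align}
|f(y)-f(x)-p(x)(y-x)|&\le C|y-x|\sigma(|y-x|), \label{W1}\\
|p(y)-p(x)|&\le C\sigma(|y-x|). \label{W2}
\end{align}
Then there is $W_0\in C^{1,\sigma}_{loc}(\R^{n+1})$ with $W_0=f$ and $DW_0=p$ on $E$.

\begin{lemma}\label{insertion}
Let $B_R\subseteq B_{3R}$ be concentric balls in $\R^{n+1}$, let $\emptyset\ne E\subseteq B_R$, and let $f:B_{3R}\to\R$. Suppose that there is a bounded family of covectors $p(x)$, $x\in E$, such that \eqref{W1} holds for all $x\in E$ and $y\in B_{3R}$. Then there is $W\in C^{1,\sigma}_{loc}(B_R)$ with $W\ge f$ on $B_R$ and $W=f$ on $E$.
\end{lemma}

\begin{proof}
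Let $x,x'\in E$ and $r:=|x-x'|$. The affine approximations of $f$ at $x$ and at $x'$ differ by at most $Cr\sigma(r)$ on $B_r(x)\subseteq B_{3R}$. This gives \eqref{W2} on $E$. So $(f,p)|_E$ extends continuously to $\overline E$, and the extension theorem provides $W_0$. Let $\delta:=\op{dist}(\cdot,E)$. Comparing $f$ and $W_0$ with their common affine approximations at almost nearest points of $E$, we get
\[
|f-W_0|\le C_1\,\delta\,\sigma(\delta)\quad\text{on }B_R .
\]

For $j\ge0$ put $r_j:=2^{1-j}R$. By mollification, choose smooth functions $\chi_j$ with values in $[0,1]$ such that $\chi_j=0$ on $\{\delta\le r_j/2\}$, $\chi_j=1$ on $\{\delta\ge r_j\}$ and $|D^k\chi_j|\le Cr_j^{-k}$ for $k=1,2$. The function $\Xi:=\sum_jr_j\sigma(r_j)\chi_j$ is smooth outside $\overline E$ and satisfies, on $B_R$,
\[
\tfrac14\delta\sigma(\delta)\le\Xi\le C\delta\sigma(\delta),\qquad|D\Xi|\le C\sigma(\delta),\qquad|D^2\Xi|\le C\sigma(\delta)/\delta\ \ \text{where }\delta>0 .
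\]
In particular, $\Xi$ is $C^1$, and $\Xi$ and $D\Xi$ vanish on $\overline E$. If $0<|y-y'|\le\delta(y)/2$, the bound on $D^2\Xi$ and the monotonicity of $\sigma(r)/r$ give $|D\Xi(y)-D\Xi(y')|\le C\sigma(|y-y'|)$. If $|y-y'|>\delta(y)/2$, then $\delta(y),\delta(y')\le3|y-y'|$, and the same estimate follows from the bound on $D\Xi$. Hence $W:=W_0+4C_1\Xi$ has the required properties.
\end{proof}

\end{document}
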